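# Sharp Bounds on the Optimism of Within-Sample Kernel Classification Rates with Continuous and Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Racine & Li (2000) assess their mixed-data kernel estimator of conditional probabilities largely by within-sample classification rates. We determine how far such rates can overstate predictive accuracy. For i.i.d. data and non-random smoothing parameters, the worst-case expected overstatement has order $\min(1,\sqrt{D/n})$, with constants that depend only on the number of classes. Here $D$ is an effective number of cells, which factors over the covariates and can far exceed the usual degrees of freedom. For two classes and a fixed kernel on categorical covariates, the worst case is asymptotic to $\sqrt{D/(2\pi n)}$.

We then show that leave-one-out least-squares cross-validation does not remove the problem. In our example an unbalanced binary outcome is independent of a fixed number of independent uniform covariates, each with $\lfloor n^\alpha\rfloor$ levels, where $0<\alpha<1$ and $2/\alpha$ is not an integer. The cross-validated estimator converges at the parametric rate. Yet with enough such covariates it classifies 100% of the sample correctly, with asymptotic probability as close to one as desired.

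## 1 Introduction

Models of discrete choice are often compared through confusion matrices computed on the estimation sample. Racine & Li (2000) use this device for an estimator that combines Gaussian kernels with the categorical kernel of Aitchison & Aitken (1976). On Fisher's Iris data their correct classification rate rises from 96.7% to 100% when the four measurements are treated as categorical. On two labor force datasets they report that hold-out rates resemble the within-sample ones. This raises the question of when such agreement can be guaranteed.

For the frequency estimator the answer depends on the number of cells relative to the sample size. Smoothing should lower the number of cells that matters, and we find by how much. A covariate with $c$ levels, whose mismatches receive relative weight $\rho$, counts as
$$\frac{c}{1+(c-1)\rho^2}$$
cells, and these counts multiply. Theorems 2.1 and 2.2 give matching upper and lower bounds in terms of the product, for i.i.d. data and non-random smoothing parameters. The reduction can be slight: moving half of the kernel's mass off the diagonal lowers the count only from $c$ to $c-1$.

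Theorem 3.1 treats cross-validated smoothing parameters in a pure-noise model with many-valued covariates. Cross-validation smooths these covariates enough to attain integrated squared error $O_p(1/n)$. It can still leave each observation with more weight at its own covariate value than all the other observations together.

The closest earlier work concerns histogram rules. For $k$ cells, resubstitution bounds of order $\sqrt{k/n}$ are given by Devroye, Györfi & Lugosi (1996, Chapter 23), and Nedelko (2014) studies the maximal bias. Efron (1986) expresses optimism through covariances between outcomes and fitted values. For kernel rules, Devroye & Wagner (1979) bound the error of the *deleted* estimate, and we borrow their idea of applying anti-concentration to the kernel votes. We know of no earlier sharp distribution-free bound for the within-sample rate of these rules. Our $D$ is the maximum diversity, in the sense of Leinster & Meckes (2016), of the *squared* kernel.

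Hall, Racine & Li (2004) and Ouyang, Li & Racine (2009) analyze cross-validation with irrelevant covariates that have a fixed number of levels. Devroye, Györfi & Krzyżak (1998) and Belkin, Rakhlin & Tsybakov (2019) obtain consistent interpolating estimators from singular kernels. In our example the kernel is the standard one, and cross-validation itself selects near-interpolation.

Section 2 contains the distribution-free bounds and Section 3 the result on cross-validation. Section 4 applies them to the setting of the Iris experiment, and Section 5 concludes.

## 2 Bounding Optimism With Mixed Categorical and Continuous Data

### 2.1 Background and Notation

The outcome $Y$ takes $m\ge2$ values. The covariate $X$ has $p$ categorical components, with $c_1,\dots,c_p$ levels, and $q$ continuous components. We use the Aitchison–Aitken kernel in its standard normalization,
$$l(z,z',\lambda)=\begin{cases}1-\lambda,&z=z',\\ \lambda/(c-1),&z\ne z',\end{cases}\qquad 0\le\lambda\le1-1/c .$$
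Scaled to equal one on the diagonal, the product kernel for $X$ is
$$K(x,x')=\prod_{t=1}^p\rho_t^{\mathbf 1\{x_t^d\ne x_t'^d\}}\prod_{t=1}^q e^{-(x_t^c-x_t'^c)^2/(2h_t^2)},\qquad \rho_t=\frac{\lambda_t}{(c_t-1)(1-\lambda_t)}. \tag{1}$$
The estimator and the votes for class $y$ are
$$\hat g(y|x)=\frac{\sum_j l(y,Y_j,\lambda_y)K(x,X_j)}{\sum_jK(x,X_j)},\qquad V_y(x)=\sum_{j:Y_j=y}K(x,X_j).$$
For $\lambda_y<1-1/m$, maximizing $\hat g(y|x)$ over $y$ is the same as maximizing $V_y(x)$. The prediction $\hat y(x)$ is a class with the largest vote. Ties are broken uniformly at random, and all rates are averaged over the tie-breaking. With $(X,Y)$ a new observation, define
$$A_{\rm in}=\frac1n\sum_i\mathbf 1\{\hat y(X_i)=Y_i\},\qquad A_{\rm out}=P(\hat y(X)=Y\mid\text{sample}).$$
The optimism is $\Delta_n=E(A_{\rm in}-A_{\rm out})$. We write $N=n-1$.

**Assumption (A1)** (i) The observations are i.i.d. and $n\ge2$. (ii) $K$ is non-random, measurable and symmetric, with $0\le K\le1$ and $K(x,x)=1$.

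This covers (1) with fixed smoothing parameters. By conditioning, it also covers parameters computed from an independent sample.

### 2.2 The Effective Number of Cells

For measures on the covariate space let $\langle\mu,\nu\rangle=\iint K^2\,d\mu\,d\nu$. Define
$$v_\mu(x)=\int K(x,x')^2\mu(dx'),\qquad D=\sup_\mu\frac1{\langle\mu,\mu\rangle},\qquad \Omega_n(\mu)=\int\frac{d\mu}{\sqrt{1+Nv_\mu}},$$
where $\mu$ is a probability measure. If $D=\infty$, read $D/(D+N)$ as 1.

The first assertion below is contained, for finite spaces, in Leinster & Meckes (2016, Theorem 6.1). We include a direct proof.

**Lemma 2.1** *Under (A1)(ii), $\int d\mu/v_\mu\le D$ for every probability measure $\mu$, and $\sup_\mu\Omega_n(\mu)=\sqrt{D/(D+N)}$.*

*Proof:* Let $f=1/(v_\mu+\varepsilon)$ and $d\nu=f\,d\mu$, with total mass $|\nu|$. Using $2f(x)f(x')\le f(x)^2+f(x')^2$ and symmetry,
$$|\nu|^2/D\le\langle\nu,\nu\rangle\le\int f^2v_\mu\,d\mu\le|\nu|.$$
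So $|\nu|\le D$, and the first assertion follows as $\varepsilon\downarrow0$.

The map $t\mapsto\sqrt{t/(t+N)}$ is increasing and concave. Jensen's inequality with $t=1/v_\mu$ gives $\Omega_n(\mu)\le\sqrt{D/(D+N)}$. Convexity of $v\mapsto(1+Nv)^{-1/2}$ gives $\Omega_n(\mu)\ge(1+N\langle\mu,\mu\rangle)^{-1/2}$, and we take the supremum over $\mu$. ∎

**Proposition 2.1** *For the kernel (1), with the $t$th continuous covariate confined to a compact interval of length $\ell_t>0$,*
$$D=\prod_{t=1}^p\frac{c_t}{1+(c_t-1)\rho_t^2}\ \prod_{t=1}^qD^c(\ell_t/h_t). \tag{2}$$
*Here $D^c(r)$ is the value of $D$ for one covariate on $[0,r]$ with unit bandwidth. For every $s>0$,*
$$\max\Big(1,\frac r{\sqrt\pi}\Big)\le D^c(r)\le\frac{r+2s}{\sqrt\pi\,\operatorname{erf}(s)^2},$$
*so $D^c(r)\sim r/\sqrt\pi$ as $r\to\infty$.*

*Proof:* The kernel $K^2$ is positive semidefinite, so $\langle\mu,\mu\rangle\ge2\langle\mu,\mu^*\rangle-\langle\mu^*,\mu^*\rangle$. Hence $\mu^*$ minimizes $\langle\mu,\mu\rangle$ whenever
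$$v_{\mu^*}(x)\ge\langle\mu^*,\mu^*\rangle\quad\text{for all }x. \tag{3}$$
For a categorical factor the uniform law satisfies (3), with constant value $(1+(c-1)\rho^2)/c$. For a continuous factor a minimizer exists by compactness. It satisfies (3), since otherwise moving a little mass to $x$ would improve it. Property (3) passes to product measures, which proves (2).

A point mass and the uniform law give the lower bound on $D^c$. For the upper bound, let $\nu$ be Lebesgue measure on $[-s,r+s]$. Every probability measure $\mu$ on $[0,r]$ has $\langle\mu,\nu\rangle\ge\sqrt\pi\operatorname{erf}(s)$, while $\langle\nu,\nu\rangle\le\sqrt\pi(r+2s)$. Now apply the Cauchy–Schwarz inequality. ∎

### 2.3 Upper and Lower Bounds for $\Delta_n$

We need two small-ball estimates of classical type (compare Esseen (1968)).

**Lemma 2.2** *(i) If $\eta_1,\dots,\eta_N$ are i.i.d. in $[-1,1]$ with $E\eta_1^2=v$, then $P(|\sum\eta_j|\le1)\le9(1+Nv)^{-1/2}$.*

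*(ii) If $a_j\in[0,1]$ and $\epsilon_j$ are independent fair signs, then $P(|\sum a_j\epsilon_j|\le1)\ge\frac15(1+\sum a_j^2)^{-1/2}$.*

*Proof:* In each part let $M$ be the sum and $\beta=P(|M|\le1)$.

(i) Put $s^2=\operatorname{Var}\eta_1$ and $\psi(t)=\max(-3,\min(t,3))$. Let $M^{(j)}$ be $M$ with $\eta_j$ replaced by an independent copy $\eta_j'$. Since $\psi$ is nondecreasing, and $|M|\le1$ implies $|M^{(j)}|\le3$,
$$\begin{aligned}3s\sqrt N\ge\operatorname{Cov}(\psi(M),M)&=\tfrac12\sum_jE(\eta_j-\eta_j')(\psi(M)-\psi(M^{(j)}))\\&\ge\tfrac12\sum_jE(\eta_j-\eta_j')^2\mathbf 1\{|M|\le1\}\ge\tfrac12Ns^2\beta .\end{aligned}$$
The last step integrates out $\eta_j'$. If $s^2\ge v/2>0$, this gives $\beta^2\le72/(Nv)$.

If $s^2<v/2$ and $Nv>72$, then $(E\eta_1)^2>s^2$ and $N|E\eta_1|>6$. Chebyshev's inequality gives $\beta\le4/N\le4/\sqrt{Nv}$. In all cases $\beta^2\le\min(1,72/(Nv))\le73/(1+Nv)$.

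(ii) Put $\sigma^2=\sum a_j^2$, $M_j=M-a_j\epsilon_j$ and $\psi(t)=\max(-1,\min(t,1))$. The increment $\psi(M_j+a_j)-\psi(M_j-a_j)$ is at most $2a_j$. It vanishes unless one of $M_j\pm a_j$ lies in $[-1,1]$, an event of probability at most $2\beta$. Therefore
$$E|M|-\beta/4\le EM\psi(M)=\tfrac12\sum_ja_jE[\psi(M_j+a_j)-\psi(M_j-a_j)]\le2\sigma^2\beta .$$
Hölder's inequality and $EM^4\le3\sigma^4$ give $E|M|\ge\sigma/\sqrt3$. Thus $\beta\ge1/(5\sigma)$ if $\sigma^2\ge1/2$. Otherwise Chebyshev's inequality gives $\beta\ge1/2$. ∎

**Theorem 2.1** *Under (A1), $\Delta_n\ge0$, and the following bounds hold.*

*(i) For $m=2$ and every covariate distribution $\mu$, the supremum over conditional distributions of $Y$ satisfies*
$$\tfrac1{20}\,\Omega_n(\mu)\le\sup\Delta_n\le9\,\Omega_n(\mu).$$

*(ii) For every $m$, the supremum over distributions of $(X,Y)$ satisfies*
$$\frac1{20}\sqrt{\frac D{D+N}}\le\sup\Delta_n\le9(m-1)\sqrt{\frac m2}\,\sqrt{\frac D{D+N}}.$$

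*Proof:* Compute the votes $V_y$ at a new point $X$ from the first $N$ observations. By exchangeability, $EA_{\rm in}$ is the probability that class $Y$ wins after receiving an extra vote of size 1. Likewise, $EA_{\rm out}$ is the probability that it wins after class $Y_n$ receives an extra vote of size $K(X,X_n)\le1$.

The first change is at least as favorable to $Y$ as the second, so $\Delta_n\ge0$. The two changes have the same effect on whether $Y$ wins unless $|V_Y-\max_{z\ne Y}V_z|\le1$. Hence
$$\Delta_n\le\sum_{y<z}P\big(Y\in\{y,z\},\ |V_y-V_z|\le1\big).$$
Let $\kappa_{yz}=P(Y\in\{y,z\})$, and let $\mu_{yz}$ be the law of $X$ given this event. Omit pairs with $\kappa_{yz}=0$. Given $X=x$, the difference $V_y-V_z$ is a sum of $N$ i.i.d. terms with second moment $\kappa_{yz}v_{\mu_{yz}}(x)$. By Lemma 2.2(i),
$$\Delta_n\le9\sum_{y<z}\kappa_{yz}\int\frac{d\mu_{yz}}{\sqrt{1+N\kappa_{yz}v_{\mu_{yz}}}}\le9\sum_{y<z}\sqrt{\kappa_{yz}}\ \Omega_n(\mu_{yz}).$$
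For $m=2$ this is the upper bound in (i). In general $\sum\kappa_{yz}=m-1$, so $\sum\sqrt{\kappa_{yz}}\le(m-1)\sqrt{m/2}$. Lemma 2.1 then gives the upper bound in (ii).

For the lower bounds, let $X\sim\mu$ and let $Y$ be an independent fair choice between two classes. Then $A_{\rm out}\le1/2$. The lead of $Y$ over the other class is $M=\sum_{j\le N}\epsilon_jK(X,X_j)$, which is symmetric. Thus
$$EA_{\rm in}=P(M>-1)+\tfrac12P(M=-1)\ge\tfrac12+\tfrac14P(|M|\le1).$$
Apply Lemma 2.2(ii) given all covariates, and then Jensen's inequality in $X_1,\dots,X_N$. This gives $\Delta_n\ge\Omega_n(\mu)/20$, and Lemma 2.1 gives the lower bound in (ii). ∎

Consider any sequence of covariate spaces and kernels satisfying (A1), with $m$ fixed. The within-sample rate is then asymptotically unbiased, uniformly over distributions, **if and only if $D/n\to0$**. With fixed covariates, compact supports and $h_t\to0$, this condition is $nh_1\cdots h_q\to\infty$.

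For categorical covariates we can also identify the constant.

**Theorem 2.2** *Assume (A1) with $m=2$, a fixed finite covariate space and a fixed kernel. Then, with the supremum taken over distributions of $(X,Y)$,*
$$\lim_{n\to\infty}\sqrt n\,\sup\Delta_n=\sqrt{D/(2\pi)}.$$

*Proof:* By compactness, it suffices for the upper bound to consider laws $P_n$ converging to a limit $P$. Let $\mu$ be the covariate law under $P$.

For fixed $(x,y)$, put $\eta_j=K(x,X_j)$ if $Y_j=y$ and $\eta_j=-K(x,X_j)$ otherwise. Let $M=\sum_{j\le N}\eta_j$ and $\chi(t)=\mathbf 1\{t>0\}+\frac12\mathbf 1\{t=0\}$. As in the preceding proof,
$$\Delta_n=\sum_{x,y}P_n(x,y)\sum_sP_n(\eta_1=s)\,w(0),\qquad w(t)=E[\chi(M+t+1)-\chi(M+t+s)].$$
The sums are finite, and $w$ depends on $x,y,s,n$.

Lemma 2.2(i) gives $w(0)\le9(1+NP_n(x,y))^{-1/2}$. So terms with $P(x,y)=0$ or $P(\eta_1=s)=0$ contribute $o(n^{-1/2})$. Terms with $E_P\eta_1\ne0$ contribute $O(1/n)$ by Chebyshev's inequality. Terms with $s=1$ vanish.

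In each remaining term, $\eta_1$ takes both values $1$ and $s$ with probabilities bounded away from zero. Put $d=1-s$. Condition on the set of indices with $\eta_j\in\{1,s\}$ and on the other $\eta_j$. Then $M$ is a constant plus $d$ times a binomial variable. Its success probability is bounded away from 0 and 1, and it has order $n$ trials except with exponentially small probability.

The window defining $w(t)$ has length $d$. It therefore captures one binomial point probability, or the average of two adjacent ones. Adjacent point probabilities differ by $O(1/n)$. Hence, for fixed $T>2$, we have $w(t)=w(0)+O(1/n)$ uniformly on $[0,T]$. Also
$$d\,P_n(-s-T\le M\le-1)\le\int_0^Tw(t)\,dt\le d\,P_n(-1-T\le M\le-s).$$
By the Berry–Esseen theorem, these probabilities differ from their normal approximations by $O(n^{-1/2})$, uniformly in $T$. Since $\operatorname{Var}\eta_1\to v_\mu(x)$, letting $n\to\infty$ and then $T\to\infty$ yields
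$$\limsup\sqrt n\,w(0)\le d\,(2\pi v_\mu(x))^{-1/2}.$$
If $E\eta_1=0$ for all $n$, the limit exists and equals the right side.

For the remaining $(x,y)$ we have $\sum_sP(\eta_1=s)(1-s)=1$. Thus, by the Cauchy–Schwarz inequality and Lemma 2.1,
$$\limsup\sqrt n\,\Delta_n\le\int(2\pi v_\mu)^{-1/2}d\mu\le\sqrt{D/(2\pi)}.$$
Finally, take $\langle\mu,\mu\rangle=1/D$ and let $Y$ be an independent fair coin. Then $\sqrt n\,\Delta_n$ converges to the integral, which is at least $\sqrt{D/(2\pi)}$ by Jensen's inequality. ∎

## 3 Optimism Under Cross-Validation

With only categorical covariates, the uniform-design smoothing operator has trace $\mathrm{df}_1=\prod c_t(1-\lambda_t)$. Its square has trace $\mathrm{df}_2=\prod c_t[(1-\lambda_t)^2+\lambda_t^2/(c_t-1)]$. Formula (2) says that
$$D=\mathrm{df}_1^2/\mathrm{df}_2 .$$
If $c$ is large and $\rho=c^{-1/2}$, a covariate multiplies $\mathrm{df}_2$ by about 2, $\mathrm{df}_1$ by about $\sqrt c$, and $D$ by about $c/2$. We show that cross-validation can select parameters on exactly this scale.

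We use the leave-one-out form of the least-squares criterion, as in Hall, Racine & Li (2004):
$$CV=\frac1n\sum_i\Big[\sum_y\hat g_{-i}(y|X_i)^2-2\hat g_{-i}(Y_i|X_i)\Big].$$
Racine & Li (2000, Equation 15) print it without the deletion. For categorical data that version is minimized by the frequency estimator.

**Assumption (A2)** (i) Fix $\alpha\in(0,1)$ such that $2/\alpha$ is not an integer. Put $k=\lceil2/\alpha\rceil$ and fix $p\ge k$. (ii) The observations are i.i.d., and $X$ is uniform on $\{0,\dots,c-1\}^p$ with $c=\lfloor n^\alpha\rfloor$. The outcome $Y\in\{0,1\}$ is independent of $X$, with fixed mean $g\notin\{0,\frac12,1\}$. (iii) The parameters $(\hat\lambda_y,\hat\lambda)$ minimize $CV$ to within $o_p(1/n)$ over $[0,\frac12]\times(0,1-1/c]^p$.

Note that $k\ge3$ and $(k-1)\alpha<2<k\alpha$. For $S\subseteq\{1,\dots,p\}$ and $u\in[0,\infty)^p$, write $u_S=\prod_{t\in S}u_t$ and define
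$$F(u;z)=\sum_{1\le|S|<k}(u_S^2-2u_Sz_S).$$
Let the $Z_S$ be independent normal variables with mean 0 and variance 2. Let $P_{p,k}$ be the probability that every minimizer of $F(\cdot\,;Z)$ on $[0,\infty)^p$ has at least $k$ positive coordinates.

**Theorem 3.1** *Under (A2), the cross-validated estimator has the following properties.*

*(i) Its integrated squared error $c^{-p}\sum_{x,y}[\hat g(y|x)-P(Y=y)]^2$ is $O_p(1/n)$, and $A_{\rm out}\to\max(g,1-g)$ in probability.*

*(ii) For every $\varepsilon\in(0,\frac12)$,*
$$\liminf_{n\to\infty}P\Big(\min_i\hat g(Y_i|X_i)>1-\varepsilon\Big)\ge P_{p,k}.$$
*In particular, $\liminf P(A_{\rm in}=1)\ge P_{p,k}$.*

*(iii) $P_{p,k}>0$, and $P_{p,k}\to1$ as $p\to\infty$ with $k$ fixed.*

*Proof:* Constants $C$ may depend on $p,\alpha,g$. Put
$$\sigma^2=g(1-g),\quad e_i=\frac{Y_i-g}\sigma,\quad a=\frac{g-1/2}\sigma,\quad\delta=2\lambda_y,\quad\tau=1-\delta .$$
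Let $W$ be the matrix of leave-one-out weights, which has zero diagonal and unit row sums. Then $CV=2\sigma^2(J+\|e\|^2)/n-1$, where
$$\begin{aligned}J&=\|\delta a\mathbf 1+e-\tau We\|^2-\|e\|^2\\&=\delta^2(na^2+2a\mathbf 1'e)-2a\delta\tau B+\tau^2\|We\|^2-2\tau e'We\end{aligned} \tag{4}$$
and $B=(W'\mathbf 1-\mathbf 1)'e$. The selected parameters minimize $J$ to within $o_p(1)$.

By Chernoff's inequality and union bounds, the following events have probability tending to one:

- $na^2+2a\mathbf 1'e\ge na^2/2$;
- each observation agrees, in each coordinate, with between $n/(2c)$ and $2n/c$ others;
- no two observations agree in $k$ or more coordinates.

We work on these events.

*Step 1: localizing the minimizer.* Let $N_S(i)$ count the $j\ne i$ that agree with $i$ on all coordinates in $S$. Expanding (1) gives
$$K(x,x')=\sum_S\beta_S\mathbf 1\{x_S=x_S'\},\qquad\beta_S=\prod_{t\in S}(1-\rho_t)\prod_{t\notin S}\rho_t .$$
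So row $i$ of $W$ is a mixture of uniform distributions on these groups, with weights $\omega_S(i)\propto\beta_SN_S(i)$. If $i$ and $j$ agree on $S$, then $N_S(i)=N_S(j)$. Each $S$ therefore contributes at most 1 to a column sum. Column sums are at most $2^p$, and hence $\|W\|_{\rm op}^2\le2^p$.

Let $f=\|W\|_F\ge1$ be the Frobenius norm. We claim that, with probability tending to one, simultaneously for all $\lambda$,
$$|e'We|+\big|\|We\|^2-f^2\big|\le Cf\log n,\qquad B^2\le Cn\log n. \tag{5}$$
The $e_i$ are independent, bounded and standardized. For any fixed matrix $A$ and $x\ge1$, the Hanson–Wright inequality (Rudelson & Vershynin (2013)) gives
$$P\big(|e'Ae-\operatorname{tr}A|>x\|A\|_F\big)\le2\exp(-x/C).$$
Apply this, given the covariates, to $W$, $W'W$ and $(W'\mathbf 1-\mathbf 1)(W'\mathbf 1-\mathbf 1)'$. A union bound proves (5) on any deterministic parameter set of polynomial size.

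To obtain such a set, classify parameters by the integer parts of all the numbers $n^4\beta_S/(\beta_S+\beta_{S'})$, with $0/0=0$. Choose one representative from each of the at most $(n^4+1)^{4^p}$ classes.

For a given parameter and row $i$, let $S^*$ maximize $\beta_S$ among the sets with $N_S(i)>0$. Passing to the representative changes the ratios $\beta_S/\beta_{S^*}$ for these sets by $O(n^{-4})$. The unnormalized weights $N_S(i)\beta_S/\beta_{S^*}$ sum to at least 1, so the row changes by $O(n^{-3})$ in $\ell_1$ norm. This proves (5) for all parameters.

Since $2|a|\delta|B|\le na^2\delta^2/4+4B^2/n$, equations (4) and (5) give
$$J\ge na^2\delta^2/4+\tau^2f^2/2-C\log^2n .$$
At $\tau=1$ and $\rho_1=\dots=\rho_p=1$ we have $J\le C\log n$. So the selected parameters satisfy $\hat\delta\le Cn^{-1/2}\log n$ and $f\le C\log n$.

Put $b_t=(1-\rho_t)/\rho_t$. We have $\sum_jW_{ij}^2\ge\omega_S(i)^2/N_S(i)$ whenever $N_S(i)>0$. If $\omega_\emptyset(i)\le1/2$, some nonempty $S$ has $\omega_S(i)\ge2^{-p-1}$, and the sum is at least $c/(Cn)$. Otherwise $\omega_{\{t\}}(i)\ge b_tN_{\{t\}}(i)/(2n)$, and the sum is at least $b_t^2/(8cn)$. Thus $f^2\ge\min(c,b_t^2/c)/C$, which forces $\hat b_t\le C\sqrt c\log n$.

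Now reparametrize by
$$u_t=\sqrt{c-1}\Big(1-\frac{c\lambda_t}{c-1}\Big)=\frac{b_t\sqrt{c-1}}{c+b_t}.$$
With probability tending to one, the selected parameters lie in the region
$$0\le u_t\le\log^2n\ \ (t\le p),\qquad0\le\delta\le n^{-1/2}\log^2n. \tag{6}$$
For large $n$, every point of (6) is admissible.

*Step 2: expanding the criterion on (6).* Define
$$H^S(x,x')=\prod_{t\in S}\frac{c\mathbf 1\{x_t=x_t'\}-1}{\sqrt{c-1}}.$$
Then $\prod_tc\,l(x_t,x_t',\lambda_t)=\sum_Su_SH^S(x,x')$. For each $x$, the variables $H^S(x,X)$ are orthonormal, and $H^\emptyset=1$.

Let $A_S$ have zero diagonal and off-diagonal entries $H^S(X_i,X_j)/N$. Put
$$L=\sum_Su_SA_S,\qquad r=\sum_{S\ne\emptyset}u_SA_S\mathbf 1,\qquad\text{so that}\quad W_{ij}=\frac{L_{ij}}{1+r_i}.$$
Second moments show that $\|A_S\|_F$, $\|A_Se\|$ and $e'A_Se$ are $O_p(1)$. For $S\ne\emptyset$, so are $\|A_S\mathbf 1\|$ and $e'A_S\mathbf 1$.

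Call a quantity *negligible* if it is $O_p(n^{-\gamma})$ for some $\gamma>0$, uniformly on (6). Multiplication by powers of $\log n$ preserves this property.

If $1\le|S|<k$, then $|H^S|\le c^{(k-1)/2}\le n^{1-\gamma}$ for some $\gamma>0$. Bernstein's inequality and a union bound show that $\|A_S\mathbf 1\|_\infty$ is negligible.

If $|S|\ge k$, set $H^S$ to zero on pairs that agree in at least $k$ coordinates of $S$. This does not change $A_S$ on our events. The truncated function is bounded by $c^{(k-1)/2}$. By the Cauchy–Schwarz inequality, its conditional mean is $O(c^{-k/2})$. Its conditional second moment is at most $p/c$, because pairs agreeing on all of $S$ contribute $(1-1/c)^{|S|}$ to $E(H^S)^2=1$. So $\|A_S\mathbf 1\|_\infty$ is again negligible. In this case $\|A_S\|_F$, $\|A_Se\|$ and $e'A_Se$ are negligible as well.

It follows that $\|r\|_\infty$ is negligible. Moreover,
$$\begin{aligned}\|We\|^2&=\|Le\|^2\,(1+O(\|r\|_\infty)),\\ e'We&=e'Le-e'\operatorname{diag}(r)Le+O(\|r\|_\infty\|r\|\,\|Le\|),\\ B&=r'e-\sum_i\frac{r_i(Le)_i}{1+r_i}.\end{aligned}$$
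The last line uses the symmetry of $L$, and it shows that $\delta B$ is negligible.

The term $e'\operatorname{diag}(r)Le$ is a combination, with polylogarithmic coefficients, of the forms $e'\operatorname{diag}(A_{S'}\mathbf 1)A_Se$ with $S'\ne\emptyset$. Given the covariates, each has mean zero and variance at most $2\|A_{S'}\mathbf 1\|_\infty^2\|A_S\|_F^2$. So this term is negligible too. Substituting in (4), uniformly on (6),
$$J=\delta^2(na^2+2a\mathbf 1'e)+\sum_{|S|,|S'|<k}u_Su_{S'}G_{SS'}-2\sum_{|S|<k}u_S\xi_S+o_p(1),$$
where $G_{SS'}=(A_Se)'(A_{S'}e)$ and $\xi_S=e'A_Se$.

Lemma A.1 in the Appendix shows that $G_{SS'}\to\mathbf 1\{S=S'\}$ in probability unless both sets are empty. It also shows that $\xi=(\xi_S)_{1\le|S|<k}$ converges in distribution to $Z$. Writing $J_0$ for the value at $\delta=0$, $u=0$, we obtain
$$J-J_0=\delta^2(na^2+2a\mathbf 1'e)+F(u;\xi)+o_p(1)\Big(1+\sum_{1\le|S|<k}u_S^2\Big).$$
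Now $F(u;z)\ge\frac12\sum u_S^2-2\sum z_S^2$. Compare the selected parameters first with $(\delta,u)=(0,0)$, and then with $\delta=0$ and a minimizer of $F(\cdot\,;\xi)$, which is $O_p(1)$. This gives
$$\hat u=O_p(1),\qquad n\hat\delta^2=O_p(1),\qquad F(\hat u;\xi)\le\min_uF(u;\xi)+o_p(1). \tag{7}$$

*Step 3: proof of (i).* We have $\hat g(1|x)-g=\sigma(\hat\tau\bar e(x)-\hat\delta a)$, where $\bar e(x)$ is the kernel-weighted mean of the $e_j$. Explicitly, $\bar e=T/(1+R)$ with
$$T(x)=\sum_S\frac{\hat u_S}n\sum_jH^S(x,X_j)e_j,\qquad R(x)=\sum_{S\ne\emptyset}\frac{\hat u_S}n\sum_jH^S(x,X_j).$$
Since $|\bar e|\le C$, the identity $\bar e=T-\bar eR$ gives $|\bar e|\le|T|+C|R|$. Each sample average appearing in $T$ and $R$ has second moment $1/n$ at every $x$. With (7), this proves the bound on integrated squared error. As $g\ne1/2$, Markov's inequality shows that $\hat y(x)$ is the more probable class on a fraction $1-o_p(1)$ of the cells.

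*Step 4: proof of (ii).* For $\zeta\ge0$, let $\mathcal C_\zeta$ be the closed set of $u\ge0$ with fewer than $k$ coordinates exceeding $\zeta$. Put
$$\phi_\zeta(z)=\min_{u\in\mathcal C_\zeta}F(u;z)-\min_{u\ge0}F(u;z).$$
Both minima are attained where $F\le0$, hence where $\sum u_S^2\le4\sum z_S^2$. By compactness, $\phi_\zeta$ is continuous and $\phi_\zeta\uparrow\phi_0$ as $\zeta\downarrow0$. By (7), $\hat u\in\mathcal C_\zeta$ implies $\phi_\zeta(\xi)\le o_p(1)$. The portmanteau theorem gives
$$\liminf_nP(\hat u\notin\mathcal C_\zeta)\ge P(\phi_\zeta(Z)>0).$$
The right side tends to $P(\phi_0(Z)>0)=P_{p,k}$ as $\zeta\downarrow0$.

Suppose that $\hat u\notin\mathcal C_\zeta$ with $\zeta>0$. At $X_i$, observation $i$ has weight
$$\prod_t(1+\hat u_t\sqrt{c-1})\ge\zeta^k(c-1)^{k/2},$$
which is of larger order than $n$. All the others together have weight $N(1+r_i)\le2n$, simultaneously for every $i$, with probability tending to one. Since $\hat\lambda_y\to0$ in probability, (ii) follows.

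*Step 5: proof of (iii).* If every $z_S=1$, the unique minimizer of $F$ is $u=(1,\dots,1)$. Since $p\ge k$, the function $\phi_0$ is positive near this $z$. Hence $P_{p,k}>0$.

Now let $p\to\infty$. On $\mathcal C_0$ at most $2^k$ of the $u_S$ are nonzero, so
$$\min_{\mathcal C_0}F(\cdot\,;Z)\ge-2^k\max_SZ_S^2=-O_p(\log p).$$
Take instead $u_t=p^{-1/2}\mathbf 1\{Z_{\{t\}}>0\}$. Then $\sum u_S^2\le(1+1/p)^p<3$. Conditioning on the $Z_{\{t\}}$ shows that $\sum_{|S|\ge2}u_SZ_S=O_p(1)$. By the law of large numbers,
$$F(u;Z)=-\big(2/\sqrt\pi+o_p(1)\big)\sqrt p .$$
Thus $P(\phi_0(Z)>0)\to1$. ∎

## 4 Applications

### 4.1 Treating the Iris Measurements as Categorical

Racine & Li (2000) report 22, 43, 23 and 35 distinct values for the four Iris measurements, with $n=150$. This gives 761,530 cells. With every $\lambda_t=1/2$, formula (2) gives
$$D=21\cdot42\cdot22\cdot34=659{,}736 .$$
Even with every $\rho_t=1/2$, $D$ exceeds 170.

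To see the consequence, draw $X$ uniformly from these cells and assign the three species independently and uniformly. Then $A_{\rm out}=1/3$. At a sample point, the difference between the votes that the other observations give to two classes is symmetric, with variance $2N/(3D)$. By Chebyshev's inequality, the point's own class fails to win outright with probability at most $N/D$. So, with every $\lambda_t=1/2$,
$$P(A_{\rm in}=1)\ge1-\frac{150\cdot149}{659{,}736}>0.96 .$$
A perfect within-sample table is therefore compatible with covariates that carry no information.

Theorem 3.1 shows that this can also happen under cross-validation, asymptotically and for a binary outcome. Four covariates suffice for positive probability whenever $1/2<\alpha<1$ and $\alpha\ne2/3$. The Iris counts correspond to exponents between about 0.62 and 0.75.

These calculations concern what the reported rate can establish. They do not estimate accuracy on real flowers, and they do not contradict the hold-out checks reported for the labor force data.

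### 4.2 Balanced Samples

Theorem 2.1 bounds a mean under i.i.d. sampling, and both restrictions matter. Take one uniform covariate with $c\ge n^3$ levels and $\rho=0.9$, so that $D<1.24$. Let $Y$ be an independent fair coin and let $n$ be even.

With probability at least $1-1/n$ the covariate values are distinct. If $n_y$ denotes the class counts, then
$$V_y(X_i)=0.9\,n_y+0.1\cdot\mathbf 1\{Y_i=y\}.$$
Equal class counts give $A_{\rm in}=1$ and $A_{\rm out}=1/2$. This event has probability asymptotic to $\sqrt{2/(\pi n)}$. Hence there is no tail bound that decays exponentially in $n/D$. If the classes are balanced by design, as the Iris species are, the same example has optimism tending to $1/2$ although $D$ is bounded.

## 5 Conclusion

For i.i.d. data, non-random smoothing parameters and a fixed number of classes, one number determines the order of the worst-case optimism of a kernel classification rate. That number is the effective cell count $D$ in (2), and it can be reported next to the sample size.

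In the pure-noise model of Section 3, leave-one-out cross-validation attains the parametric rate of estimation and can still produce a perfect within-sample confusion matrix. Once the numbers of categories are allowed to grow, even a root-$n$ consistency theorem cannot justify reading within-sample rates as predictive accuracy.

## A Limits of the Quadratic Forms

**Lemma A.1** *Assume (A2)(i)–(ii). If $|S|,|S'|<k$ and the two sets are not both empty, then $G_{SS'}\to\mathbf 1\{S=S'\}$ in probability. Moreover, $(\xi_S)_{1\le|S|<k}$ converges in distribution to $Z$.*

*Proof:* Write $H^S_{ij}=H^S(X_i,X_j)$. We use orthonormality, the bound $(H^S)^2\le c^{k-1}=o(n^2)$, and the identity
$$E\,H^S(x,X)H^{S'}(X,x')=\mathbf 1\{S=S'\}(c-1)^{-|S|/2}H^S(x,x'), \tag{8}$$
which follows coordinate by coordinate. We have
$$N^2G_{SS'}=\sum_{i\ne j}H^S_{ij}H^{S'}_{ij}e_j^2+\sum_{j\ne l}e_je_l\sum_{i\ne j,l}H^S_{ij}H^{S'}_{il}.$$
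The first sum has mean $nN\mathbf 1\{S=S'\}$. Each of its terms has bounded conditional mean given either observation, and second moment $O(c^{k-1})$. Its variance is therefore $O(n^3+n^2c^{k-1})=o(n^4)$.

In the second sum, condition on $X_j,X_l$ and use (8). Each inner sum has second moment at most $n+n^2/(c-1)$. Products $e_je_l$ for different unordered pairs are orthogonal and independent of the covariates. The second sum thus has second moment $O(n^3+n^4/c)=o(n^4)$. This proves the first assertion.

For the second, we use de Jong (1987, Theorem 2.1) in the following form. Let $U=\sum_{i<j}h_{ij}$, where $h_{ij}$ is a symmetric function, possibly depending on $n$, of i.i.d. observations $i$ and $j$. Suppose it has conditional mean zero given either observation. If $EU^4/(EU^2)^2\to3$, then $U/(EU^2)^{1/2}$ is asymptotically standard normal. De Jong's other condition, that no observation carries a fixed share of the variance, holds here by symmetry.

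Fix numbers $t_S$, $1\le|S|<k$, with $\sum t_S^2=1$, and take $h_{ij}=e_ie_j\sum t_SH^S_{ij}$. Then $EU^2=\binom n2$ and $\sum t_S\xi_S=2U/N$. In $EU^4$, a product vanishes if some index occurs only once. The remaining configurations contribute as follows.

- Two disjoint pairs, each repeated twice, give $3\binom n2\binom{n-2}2$.
- One pair repeated four times gives $O(n^2c^{k-1})=o(n^4)$.
- Configurations on three indices give $O(n^3)$. Indeed, $E(h_{12}^2\mid X_1,Y_1)$ is bounded, and by the Cauchy–Schwarz inequality so is the conditional mean of $h_{13}h_{23}$ given observations 1 and 2.
- Four-cycles give $O(n^4/c)$, since by (8) that conditional mean has second moment $O(1/c)$.

Hence $EU^4/(EU^2)^2\to3$, and $\sum t_S\xi_S$ is asymptotically normal with mean 0 and variance 2. The Cramér–Wold device gives the joint limit. ∎
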